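# Identification of Latent Interactions in Bayesian Factor Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** When correlated chemical exposures are measured with error, an interaction among the measurements need not reflect an interaction among the exposures. We ask when the latent response surface can be recovered in the Factor analysis for INteractions (FIN) model of Ferrari and Dunson, and give a necessary and sufficient condition for interactions of any order. With an unrestricted error covariance, the surface $f$ is identified if and only if it solves no eikonal equation $\nabla f^TD\nabla f=c$ with $D$ symmetric and nonzero. The result allows as many factors as exposures and uses no replicates or instruments. Competing models may have any latent distribution, any measurable surface and any error distributions, and we list all those that fit. The same condition identifies polynomial surfaces when the factors follow finite normal mixtures and the error laws are arbitrary. The proof rests on congruences for Gaussian moments modulo primes. We deduce posterior contraction rates and a Bernstein–von Mises theorem under the original FIN prior.

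## 1 Introduction

Studies of chemical mixtures seek to learn whether exposures act together on health. Ferrari and Dunson (2021) proposed FIN for this purpose. The measurements load linearly on normal factors, and the outcome is a polynomial in those factors. They base inference on the induced regression of the outcome on the measurements. Tsukamoto and Sugasawa (2026) prove posterior consistency for that regression in the quadratic case, without identifying the latent representation.

The induced regression does not settle the scientific question, because noise in correlated exposures turns additive curved effects into apparent interactions. One would like to recover the latent surface itself. The usual route first identifies the measurement model from covariances (Anderson and Rubin, 1956), and models for latent interactions accordingly use several indicators per factor (Kenny and Judd, 1984; Arminger and Muthén, 1998). With $p$ exposures and $k$ factors, this route needs restrictions on the error covariance. For a diagonal covariance it generically needs $(p-k)^2\ge p+k$ (Ledermann, 1937). It is unavailable when each exposure is measured once and has its own effect.

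That case is a multivariate errors-in-variables problem without side information. For one regressor, Reiersøl (1950) showed that normality obstructs identification of a linear effect, and Huang and Huwang (2001) studied normal polynomial models. Schennach and Hu (2013) proved nonparametric identification outside an explicit family, again for one regressor. Other results use repeated measurements, instruments or error-free covariates (Hausman et al., 1991; Ben-Moshe et al., 2017). Ben-Moshe (2021) treats several regressors with linear effects and notes that the nonlinear multivariate case is open. Gassiat et al. (2022) allow several regressors, but their tail condition excludes normal factors.

The main contribution of this article is to solve this identification problem at every distribution generated by FIN with linearly independent loading columns, whatever the order of the interactions. There is one obstruction, a first order differential equation that can be checked by linear algebra. With up to three factors it reduces to Reiersøl's obstruction, a direction in which the response is linear. From four factors on, there are unidentified surfaces that are nonlinear in every direction.

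*Section 2* sets out the model and the eikonal condition. *Section 3* states the results on identification and on the posterior. *Section 4* gives examples. All proofs are in the *Appendix*.

## 2 Model

### 2.1 Model and Properties

Let $y$ be the outcome and $X\in\mathbb R^p$ the measured exposures. We consider

$$
y=f(\eta)+\epsilon_y,\qquad X=\Lambda\eta+\epsilon,\qquad \eta\sim N_k(0,I),\tag{1}
$$

where $\eta,\epsilon,\epsilon_y$ are independent and $f$ is a real polynomial with $f(0)=0$. A *specification* $\Theta$ consists of $k$, $\Lambda$, $f$ and the two error laws. The error laws are arbitrary: they need not have moments, and the coordinates of $\epsilon$ may be dependent. Two specifications are *equivalent* if they give the same law to $(X,y)$.

A specification has *full rank* if $\operatorname{rank}\Lambda=k$. It is *normal* if $\epsilon\sim N_p(0,\Psi)$ and $\epsilon_y\sim N(0,\sigma^2)$, with $\Psi\succ0$ and $\sigma^2>0$. FIN is the normal case with diagonal $\Psi$ and $f(x)=\omega^Tx+x^T\Omega x$. Its higher order version has an additive surface $f(x)=\sum_jf_j(x_j)$.

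Two polynomials on $\mathbb R^p$ will be central:

$$
h(z)=f(\Lambda^Tz),\qquad g(z)=\|\nabla f(\Lambda^Tz)\|^2 .
$$

For a normal specification, put $\Sigma=\Lambda\Lambda^T+\Psi$ and

$$
\iota(\Theta)=(\Sigma,\;h,\;g+\sigma^2).
$$

Since $\mathbb E(\eta\mid X=\Sigma z)=\Lambda^Tz$, the polynomial $h$ is the latent surface evaluated at the factor scores. The induced regression is a Gaussian smoothing of this function. Beyond degree two, they generally differ by more than a constant.

### 2.2 Higher Order Interactions

Let $\mathcal E(f)$ be the linear space of symmetric $k\times k$ matrices $D$ for which there is a constant $c(D)$ with

$$
\nabla f(x)^TD\,\nabla f(x)=c(D)\qquad\text{for all }x.\tag{2}
$$

We call $f$ *eikonal* if $\mathcal E(f)\ne\{0\}$. The matrix $D$ may be singular or indefinite. Equation (2) is a finite linear system in $D$, and being eikonal is invariant under invertible affine changes of $x$.

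A vector $v\neq0$ is a *linear direction* if $v^T\nabla f$ is constant, and a *null direction* if that constant is zero. In model (1), factors along null directions do not affect $y$ and can be absorbed into $\epsilon$.

**Proposition 1.**

*(i) If $f$ has a linear direction, it is eikonal. If its Hessian is invertible at one point, it is not eikonal.*

*(ii) If $f$ is quadratic, or additive, or $k\le3$, then $f$ is eikonal exactly when it has a linear direction. For a quadratic this means that $\Omega$ is singular. For an additive surface it means that some $f_j$ has degree at most one.*

*(iii) The polynomial $x_1x_4+x_2x_4^2+x_3x_4^3$ is eikonal and has no linear direction.*

Polynomials with everywhere singular Hessian are a classical subject (Gordan and Noether, 1876; Perazzo, 1900; de Bondt and van den Essen, 2004). Our eikonal examples are of the type found there.

### 2.3 Priors

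For Bayesian inference, fix $k\le p$ and a degree $Q$. The parameter space consists of normal specifications with $f$ in a linear space $\mathcal F$ of polynomials of degree at most $Q$. The matrix $\Psi$ may be either diagonal or unrestricted.

We assume that $(f,\Psi,\sigma^2)$ has a positive continuous prior density. The entries of $\Lambda$ are independent of these parameters and of each other. Each has a density that is continuous away from zero and bounded below by a positive constant on each bounded set.

The prior of Ferrari and Dunson satisfies these conditions. In their Dirichlet–Laplace prior the scales $\phi_{jh}\tau_j$ are independent gamma variables, so the loadings are independent scale mixtures of Laplace variables.

## 3 Properties of the Model

We first characterize equivalence. Write $\phi$ for the characteristic function of $\epsilon_y$, and mark a second specification with tildes.

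**Theorem 1.** *Let $\Theta$ and $\tilde\Theta$ be specifications, possibly with different degrees and numbers of factors.*

*(i) If they are equivalent, there is a constant $c$ such that*

$$
\tilde h=h,\qquad \tilde g=g+c.\tag{3}
$$

*(ii) If both have full rank, they are equivalent if and only if they give the same marginal law to $X$, (3) holds for some $c$, and $\phi(t)=e^{-ct^2/2}\tilde\phi(t)$ for all $t$.*

*In particular, two normal specifications of full rank are equivalent exactly when $\iota(\Theta)=\iota(\tilde\Theta)$.*

Part (i) makes no assumption on $\Lambda$. The unsmoothed surface $h$ is therefore always identified, even when the model is overfitted or the size of the measurement error is unidentified.

The difficulty is that the law of a polynomial in normal variables does not determine the polynomial up to rotation (Grünbaum, 1975). Assaad (2026) recovers the polynomial from correlated replicates, which are not available here. We use the following fact instead.

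**Proposition 2.** *Let $P$ and $\tilde P$ be real polynomials, and let $Z$ and $\tilde Z$ be standard normal vectors. If $P(Z)$ and $\tilde P(\tilde Z)$ have the same moments, then*

$$
P(0)=\tilde P(0),\qquad \|\nabla P(0)\|=\|\nabla\tilde P(0)\|.
$$

The first equality comes from a congruence modulo a prime, used by Derksen, van den Essen and Zhao (2017, Proposition 4.6) to study vanishing Gaussian moments. For the second we carry their idea to the square of the prime.

We now drop all parametric assumptions on the competing model. A *representation* of $(X,y)$ is any identity in law

$$
(X,y)\overset d=(\xi+e,\;F(\xi)+\varepsilon),
$$

where $\xi,e,\varepsilon$ are independent, $e$ and $\varepsilon$ have mean zero, and $F$ is a Borel function. Here $\xi$ stands for the true exposures and $F$ for their dose-response surface.

**Theorem 2.** *Let $(X,y)$ follow a normal specification of full rank, with null directions absorbed into $\epsilon$. Its representations are, in law, exactly the following:*

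$$
\xi=\Lambda B^{-1}\eta+\Gamma\zeta,\qquad F(\xi)=f(B\eta),\qquad B=(I+D)^{1/2},
$$

$$
e\sim N_p\big(0,\;\Sigma-\Lambda B^{-2}\Lambda^T-\Gamma\Gamma^T\big),\qquad \varepsilon\sim N\big(0,\;\sigma^2-c(D)\big).
$$

*Here $(\eta,\zeta)$ is standard normal, $D\in\mathcal E(f)$ with $I+D\succ0$, the matrix $[\Lambda,\Gamma]$ has full column rank, and both error covariances are positive semidefinite. The block $\Gamma$ may be empty.*

*Hence the representation is unique, up to extra factors $\zeta$ that do not affect $y$, if and only if $f$ is not eikonal. When $k=p$ there are no extra factors.*

Let $V=\operatorname{Cov}(\eta\mid X)=I-\Lambda^T\Sigma^{-1}\Lambda$. Without extra factors, a Schur complement shows that the representations are indexed by

$$
\{D\in\mathcal E(f):\ D\succeq-V,\ c(D)\le\sigma^2\}.\tag{4}
$$

This set is convex and contains a neighborhood of zero in $\mathcal E(f)$. Thus there are no isolated alternative solutions, and local identification implies global identification. If $\Psi$ is known to be diagonal, one keeps those $D$ for which $\Sigma-\Lambda(I+D)^{-1}\Lambda^T$ is diagonal.

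The same condition gives identification over a weakly dense class of factor distributions.

**Theorem 3.** *In model (1), let the law of $\eta$ be any finite mixture of nondegenerate normals, with arbitrary error laws. Consider two equivalent specifications of this kind, both of full rank. Suppose that $f$ is not eikonal and that $\tilde f$ has no null direction. Then $\tilde k=k$, and there are an invertible matrix $B$ and a vector $b$ with*

$$
B\tilde\eta+b\overset d=\eta,\qquad \tilde\Lambda=\Lambda B,\qquad \tilde f(x)=f(Bx+b)-f(b).
$$

*Thus the joint law of $(\Lambda\eta,f(\eta))$ is identified up to translation.*

By Theorem 2, this conclusion fails for every eikonal $f$ without null directions, already with one mixture component.

Finally, consider the posterior $\Pi_n$ from $n$ independent observations under a prior of *Section 2.3*. Polynomials are compared through their coefficients.

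**Theorem 4.** *Let the true value $\Theta_0$ be any point of the parameter space, possibly with redundant factors, and put $\delta_n=(\log n/n)^{1/2}$.*

*(i) There are $K,\gamma>0$ such that $\Pi_n\{\|\iota(\Theta)-\iota(\Theta_0)\|>K\delta_n^\gamma\}\to0$ in probability.*

*(ii) If $\Lambda_0$ has rank $k$ and $f_0$ has no null direction, one can take $\gamma=1$, whether or not $f_0$ is eikonal.*

*(iii) Suppose that $\Lambda_0$ has rank $k$, $f_0$ is not eikonal, and $\mathcal F$ consists of all polynomials of degree at most $Q$ vanishing at zero. Choose the indices of $k$ linearly independent rows of $\Lambda_0$. Let $\theta$ be the rotation of $\Theta$ in which these rows form a lower triangular matrix with positive diagonal. Then the Fisher information $\mathcal I$ at $\theta_0$ is nonsingular. For Lebesgue-almost every $\Lambda_0$,*

$$
\big\|\Pi_n\{\sqrt n(\theta-\theta_0)\in\cdot\}-N(Z_n,\mathcal I^{-1})\big\|_{TV}\to0
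$$

*in probability, where $Z_n\Rightarrow N(0,\mathcal I^{-1})$. If the loading densities are also continuous at zero, this holds for every $\Lambda_0$ of rank $k$.*

In case (iii), equal-tailed credible intervals have asymptotically correct coverage for every smooth function of $\theta$ with nonzero gradient. This covers latent as well as induced interactions, for any $k\le p$.

## 4 Examples

**A linear effect.** Let $k=p=1$, $\Lambda=\lambda$ and $f(x)=\omega x$, with $\lambda\omega\ne0$. The set (4) is $-V\le D\le\sigma^2/\omega^2$, and the slope of $F$ is $\omega(1+D)/\lambda$. Its endpoints are the direct and reverse regression slopes, which are the classical errors-in-variables bounds.

**A spurious interaction.** Let two normal exposures have unit variances and correlation $r\in(0,1)$. Take $\Psi=I$ and the additive surface $F(\xi)=\xi_1^2+\xi_2^2$. Then $\mathbb E(y\mid X)$ contains the interaction

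$$
\frac{4r(2-r^2)}{(4-r^2)^2}\,X_1X_2 .
$$

The Hessian of $F$ is invertible, so Theorem 2 shows that no model with interacting exposures gives the same joint law. The data can reveal that this interaction is an artifact, with one measurement per exposure.

**Unidentified three-way interactions.** Let $k=p=5$, $\Lambda=\Psi=I$ and

$$
f(x)=x_1(x_4^2-x_5^2)+2x_2x_4x_5+x_3(x_4^2+x_5^2).
$$

This form of Perazzo's cubic has no linear direction. It satisfies (2) with $D=\operatorname{diag}(s,s,-s,0,0)$ and $c(D)=0$. For small $s$, we can therefore multiply its first two terms by $1+s$ and its third by $1-s$, and adjust the variances, without changing the law of the data. All these models have independent measurement errors.

**Unrestricted factor laws.** Theorem 3 cannot be extended to all smooth positive latent densities. Let $\eta_3,\eta_4$ be independent standard normals and put $v=1+\eta_3^2$. Given these, let $\eta_1\sim N(0,v)$ and $\eta_2\sim N(0,v+1)$ be independent. Take $\Lambda=I$, normal errors with $\Psi=\operatorname{diag}(2,1,1,1)$, and

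$$
f(\eta)=\eta_4\{(v+1)\eta_1+v\eta_2\}.
$$

The Hessian determinant is $4\eta_3^2\eta_4^2$, so $f$ is not eikonal. Given $(\eta_3,\eta_4)$, the vector $(X_1,X_2,y)$ is centered normal. Both $X_1$ and $X_2$ have variance $v+2$ and covariance $\eta_4v(v+1)$ with $y$. Exchanging the first two exposures thus preserves the observed law, while changing both $f$ and $\Psi$.

## 5 Discussion

Curvature in the response can do the work usually assigned to replicates and multiple indicators. In quadratic FIN of full rank, an invertible $\Omega$ identifies the loadings up to rotation, the error covariance and the dose-response surface. At higher orders the exact criterion is (2).

The results have two main limits. First, the true surface is a polynomial. We do not know whether the eikonal equation is the only obstruction for general smooth surfaces with normal factors.

Second, the dimension is fixed, and we give no explicit value for $\gamma$ in Theorem 4(i). Proposition 2 has no stable version that is uniform in dimension: $\sum_{j\le k}(Z_j^2-1)/\sqrt{2k}$ converges in law to $Z_1$, although its gradient at the origin is zero. How many observations are needed near an eikonal surface, or as $k$ grows, remains to be determined.

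## Appendix

For symmetric $D$, write $\Delta_Du=\operatorname{tr}(D\nabla^2u)$. The first lemma is the classical nilpotency argument for quasi-translations, from the theory of singular Hessians.

**Lemma 1.** *If $u$ is a polynomial and $\nabla u^TD\nabla u$ is constant, then $D\nabla^2u$ is nilpotent at every point. In particular, $\Delta_Du=0$.*

*Proof.* Put $H=\nabla^2u$ and $w=D\nabla u$, and let $M=DH$ be the Jacobian of $w$. Differentiating the hypothesis gives $Hw=0$, so $Mw=0$. Thus $w$ is constant along its integral curves, which are the lines $z+sw(z)$.

Differentiating $Mw=0$ gives $\sum_jw_j\partial_jM=-M^2$. Along such a line, therefore, $d^nM/ds^n=(-1)^nn!\,M^{n+1}$. Since $M$ is polynomial in $s$, some power of $M$ vanishes. ∎

### Proof of Proposition 1

(i) A linear direction $v$ gives $vv^T\in\mathcal E(f)$. If the Hessian is invertible somewhere, the image of $\nabla f$ contains an open set. A quadratic form that is constant on an open set is zero.

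(ii) Let $f$ be eikonal, so that its Hessian is everywhere singular. For a quadratic, any nonzero vector in $\ker\Omega$ is a linear direction. For an additive surface, some $f_j''$ vanishes identically.

Now let $k\le3$ and $0\ne D\in\mathcal E(f)$. If $\operatorname{rank}D\le2$, its quadratic form factors over $\mathbb C$, so $(a^T\nabla f)(b^T\nabla f)$ is constant for some nonzero $a,b$. One of the two polynomial factors is constant. The real or imaginary part of the corresponding vector is a linear direction.

It remains to treat $k=3$ with $D$ invertible. Use $H,w,M$ from Lemma 1. A polynomial map that is constant on an open piece of a plane is constant on the whole plane. Planes carrying different values are disjoint, hence parallel. The case $H\equiv0$ is immediate, which leaves two cases.

Suppose the maximal rank of $H$ is one. Near a point of that rank, $\nabla f$ maps onto a curve and its fibers are surfaces. The normal to a fiber is the image of $H$. This is the tangent line of the curve, so it is constant along the fiber. The fibers are thus pieces of parallel planes. A nonzero vector $v$ parallel to them has $Hv\equiv0$ and is a linear direction.

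Suppose the maximal rank is two, and work near a point of that rank where $w\neq0$. Then $M$ is a single nilpotent Jordan block with kernel $\mathbb Rw$, so it maps its image into $\mathbb Rw$. Since $\nabla f^TM=w^TH=0$, its image is the tangent plane of the level surface of $f$. Hence the direction of $w$, and so of $\nabla f$, is constant along each level surface. These surfaces are pieces of parallel planes, which gives a null direction.

(iii) Here $(\partial_1f)(\partial_3f)=(\partial_2f)^2$, while $1,\partial_1f,\dots,\partial_4f$ are linearly independent. ∎

### Proof of Proposition 2

Let $\mathcal R\subset\mathbb R$ be the ring generated over $\mathbb Z$ by the coefficients of $P$ and $\tilde P$. We first show that

$$
\delta\in\mathcal R\ \text{ and }\ \delta^\ell\in\ell\mathcal R\text{ for all odd primes }\ell\quad\Longrightarrow\quad\delta=0.\tag{A1}
$$

If $\delta\neq0$, take the quotient of $\mathcal R[1/(2\delta)]$ by a maximal ideal. A field that is finitely generated as a ring is finite. Its characteristic $\ell$ is odd because $2$ is invertible. In this field $\delta$ is invertible and $\delta^\ell=0$, a contradiction.

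The moment $\mathbb EZ_j^m$ is zero for odd $m$ and $(m-1)!!$ for even $m$. For an odd prime $\ell$, it is therefore divisible by $\ell$ when $m\ge\ell$, and by $\ell^2$ when $m\ge4\ell$.

Write $P=\sum_\alpha a_\alpha x^\alpha$. By the multinomial theorem,

$$
P^\ell=P_\ell+\ell S,\qquad P_\ell=\sum_\alpha a_\alpha^\ell x^{\ell\alpha},\qquad S\in\mathcal R[x].
$$

Hence $\mathbb EP(Z)^\ell\equiv P(0)^\ell$ modulo $\ell\mathcal R$, and likewise for $\tilde P$. Equality of moments gives $\{P(0)-\tilde P(0)\}^\ell\in\ell\mathcal R$. By (A1), $P(0)=\tilde P(0)$.

Subtract this common constant, which preserves equality of moments. Now

$$
P^{2\ell}=P_\ell^2+2\ell P_\ell S+\ell^2S^2 .
$$

Every monomial of $P_\ell S$ has an exponent at least $\ell$. So the last two terms have expectations in $\ell^2\mathcal R$.

The monomials of $P_\ell^2$ are $x^{\ell(\alpha+\beta)}$ with $\alpha,\beta\ne0$. Such a monomial has mean zero unless all entries of $\alpha+\beta$ are even. Its mean is divisible by $\ell^2$ if two entries are positive or one is at least four. The only remaining case is that $\alpha=\beta$ is a coordinate vector. Writing $a_j=\partial_jP(0)$, we get

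$$
\mathbb EP(Z)^{2\ell}\equiv(2\ell-1)!!\sum_ja_j^{2\ell}\pmod{\ell^2\mathcal R}.
$$

The integer $(2\ell-1)!!$ is $\ell$ times an integer prime to $\ell$. Subtract the same congruence for $\tilde P$, cancel $\ell$, and invert that integer modulo $\ell$. This gives

$$
\Big(\sum_ja_j^2-\sum_j\tilde a_j^2\Big)^\ell\equiv\sum_ja_j^{2\ell}-\sum_j\tilde a_j^{2\ell}\equiv0\pmod{\ell\mathcal R}.
$$

A second use of (A1) completes the proof. ∎

### Proof of Theorem 1

For real $z$ and $t$, define

$$
\rho(z,t)=\mathbb E\,e^{itf(\eta+\Lambda^Tz)}=\mathbb E\big[e^{itf(\eta)}\,e^{z^T\Lambda\eta-z^T\Lambda\Lambda^Tz/2}\big].
$$

The last expression is entire in $z$. The characteristic function of $(X,y)$ is $\phi_X(u)\rho(iu,t)\phi(t)$, where $\phi_X$ is that of $X$ and is nonzero near the origin. By analytic continuation, two specifications are equivalent if and only if they give the same law to $X$ and

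$$
\rho(z,t)\phi(t)=\tilde\rho(z,t)\tilde\phi(t)\qquad\text{for all real }z,t.\tag{A2}
$$

(i) For small $t$, both $\phi(t)$ and $\tilde\phi(t)$ are nonzero. Using (A2) at $z$ and at $0$ gives

$$
\rho(z,t)\tilde\rho(0,t)=\rho(0,t)\tilde\rho(z,t).
$$

Take $\eta$ and $\tilde\eta$ independent. For each $z$, the polynomials

$$
f(\eta+\Lambda^Tz)+\tilde f(\tilde\eta)\qquad\text{and}\qquad f(\eta)+\tilde f(\tilde\eta+\tilde\Lambda^Tz)\tag{A3}
$$

then have the same characteristic function near zero, hence the same moments. Proposition 2 gives $h(z)=\tilde h(z)$ and $g(z)+\tilde g(0)=g(0)+\tilde g(z)$. This is (3).

(ii) In view of (i), we may assume (3). Let $R=(\Lambda\Lambda^T)^+$ be the Moore–Penrose inverse. Full rank gives $\Lambda^TR\Lambda=I$. Therefore

$$
g=\nabla h^TR\,\nabla h,\qquad \rho(z,t)=\mathbb E\,e^{ith(z+W)},\qquad W\sim N_p(0,R).
$$

The same formulas hold for $\tilde\Theta$, with the same $h$. Put $D=\tilde R-R$, so that $\nabla h^TD\nabla h=c$. By Lemma 1,

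$$
\Delta_De^{ith}=-ct^2e^{ith}.
$$

For $0\le s\le1$, let $W_s\sim N_p(0,R+sD)$ and $\psi(s)=\mathbb Ee^{ith(z+W_s)}$. All derivatives of $e^{ith}$ have polynomial growth, so Gaussian integration by parts gives

$$
\psi'(s)=\tfrac12\,\mathbb E\big[(\Delta_De^{ith})(z+W_s)\big]=-\tfrac12ct^2\psi(s).
$$

Thus $\tilde\rho=e^{-ct^2/2}\rho$. For each $t$, the function $\rho(\cdot,t)$ is not identically zero, because $\Lambda^T$ is onto and Gaussian convolution is injective. So (A2) holds exactly when $\phi(t)=e^{-ct^2/2}\tilde\phi(t)$ for all $t$. For normal errors this says $\sigma^2=c+\tilde\sigma^2$. ∎

### Proof of Theorem 2

**Lemma 2.** *Let $\Lambda$ and $\tilde\Lambda$ have full column rank, and let $f$ have no null direction. Then (3) holds if and only if, after an orthogonal change of $\tilde\eta$,*

$$
\tilde\Lambda=[\Lambda B^{-1},\Gamma],\qquad \tilde f(x,x')=f(Bx),
$$

*where $B\succ0$, $B^2-I\in\mathcal E(f)$ and $c(B^2-I)=c$.*

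*Proof.* Assume (3). Rotate so that $\tilde f(x,x')=f_1(x)$, where $f_1$ has no null direction, and split $\tilde\Lambda=[\Lambda_1,\Gamma]$ accordingly. The values of $\nabla h$ span the column space of $\Lambda$, and also that of $\Lambda_1$. Hence $\Lambda^T=B\Lambda_1^T$ for an invertible $B$, and $h=\tilde h$ gives $f_1(x)=f(Bx)$.

By polar decomposition, a further rotation makes $B$ positive definite. Then $\tilde g-g$ equals $\nabla f^T(B^2-I)\nabla f$ evaluated at $\Lambda^Tz$, and this point ranges over $\mathbb R^k$. This proves the claim. The converse follows by substitution. ∎

Take any representation. Since $\xi+e$ is normal, Cramér's theorem, applied to each linear combination, shows that $\xi$ and $e$ are normal. They are centered, so $\xi=\tilde\Lambda\tilde\eta$ with $\tilde\Lambda$ of full column rank and $\tilde\eta$ standard normal.

Put $F_1(x)=F(\tilde\Lambda x)$. Independent summands of a square integrable variable are square integrable, so $\mathbb EF_1(\tilde\eta)^2<\infty$. Computing $\mathbb E(ye^{z^TX})/\mathbb Ee^{z^TX}$ in both models gives

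$$
\mathbb EF_1(\tilde\eta+\tilde\Lambda^Tz)=\mathbb Ef(\eta+\Lambda^Tz).
$$

As $\tilde\Lambda^T$ is onto, the map $a\mapsto\mathbb EF_1(\tilde\eta+a)$ is a polynomial. Its Taylor coefficients are the Hermite coefficients of $F_1$. Hence $F_1=a_0+\tilde f$ almost everywhere, for a constant $a_0$ and a polynomial $\tilde f$ vanishing at zero.

The representation is therefore a specification of full rank with outcome error $a_0+\varepsilon$. By Theorem 1(ii), (3) holds and this error is $N(0,\sigma^2-c)$, so $a_0=0$. Lemma 2 gives the stated form, and $\Sigma$ determines the covariance of $e$.

Conversely, each listed model is equivalent to the original by Lemma 2 and Theorem 1(ii). The rank condition makes $f(B\eta)$ a function of $\xi$. Finally, $\Psi\succ0$ and $\sigma^2>0$, so every small $D\in\mathcal E(f)$ is admissible with $\Gamma$ empty. Distinct such $D$ give distinct covariances of $\xi$. ∎

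### Proof of Theorem 3

Associate with a component $N(\mu,C)$ of the law of $\eta$ the *exponent*

$$
q(z)=z^T\Lambda\mu+z^T\Lambda C\Lambda^Tz/2 .
$$

By full rank, $q$ determines $(\mu,C)$. Let $\pi_q$ be the weight of the component. Let $r_q(z,t)$ be the moment generating series of $f(\mu+C\Lambda^Tz+C^{1/2}Z)$, regarded as a formal power series in $t$. Its coefficients are polynomials in $z$, and $r_q(z,0)=1$. Exponential tilting gives

$$
M(z,t):=\sum_{n\ge0}\frac{t^n}{n!}\,\mathbb E\big[f(\eta)^ne^{z^T\Lambda\eta}\big]=\sum_q\pi_q\,e^{q(z)}r_q(z,t).
$$

Near the origin, divide the characteristic function of $(X,y)$ by the product of those of $X$ and $y$. The errors cancel from this ratio. Equating the two ratios, comparing Taylor coefficients in $t$ and continuing analytically in $z$, we obtain

$$
M(z,t)\,\tilde M(z,0)\,\tilde M(0,t)=\tilde M(z,t)\,M(z,0)\,M(0,t).\tag{A4}
$$

The functions $e^q$, for distinct real polynomials $q$ vanishing at zero, are linearly independent over the polynomials. Indeed, along a generic ray one of them dominates the others. Order exponents lexicographically by their coefficients. This order is compatible with addition.

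Let $q_1$ and $\tilde q_1$ be the largest exponents in the two mixtures. An affine change of factors, with constants absorbed into the errors, adds the same linear function to all exponents of a mixture. We may therefore assume that both leading components are standard normal.

The coefficient of $e^{q_1+\tilde q_1}$ in (A4) gives

$$
r_{q_1}(z,t)\,\tilde M(0,t)=\tilde r_{\tilde q_1}(z,t)\,M(0,t).\tag{A5}
$$

Using (A5) at $z$ and at $0$ shows that the two polynomials in (A3), evaluated at standard normal vectors, have the same moments. Proposition 2 gives (3). Since $\mathcal E(f)=\{0\}$ and $\tilde f$ has no null direction, Lemma 2 gives $\tilde k=k$, $\tilde\Lambda=\Lambda$ and $\tilde f=f$ after a rotation.

It remains to match the mixtures. We now have $\tilde q_1=q_1$, and $r_q$ is the same function of $q$ in both models. By (A5), $M(0,t)=\tilde M(0,t)$. Put

$$
L=\frac{M}{\pi_{q_1}}-\frac{\tilde M}{\tilde\pi_{q_1}}=\sum_{q<q_1}w_q\,e^qr_q .
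$$

Then (A4) becomes $L(z,t)M(z,0)=M(z,t)L(z,0)$.

Suppose some $w_q$ is nonzero. Take the largest such $q$, with component $N(\mu,C)$. The coefficient of $e^{q+q_1}$ gives $r_q=r_{q_1}$. By Proposition 2, for all $x\in\mathbb R^k$,

$$
f(\mu+Cx)=f(x),\qquad \nabla f(\mu+Cx)^TC\,\nabla f(\mu+Cx)=\|\nabla f(x)\|^2 .
$$

The first identity gives $C\nabla f(\mu+Cx)=\nabla f(x)$. The second then says that $C^{-1}-I\in\mathcal E(f)$, so $C=I$. Now $f(x+\mu)=f(x)$, which for a polynomial without null directions forces $\mu=0$. Thus $q=q_1$, a contradiction.

All $w_q$ therefore vanish. The two mixtures are proportional, hence equal. Undoing the affine changes gives the statement. ∎

### Proof of Theorem 4

Throughout, $C$ denotes a constant that may change from line to line.

**Step 1: finitely many moments.** Close the parameter space by allowing $\Psi\succeq0$ and $\sigma^2\ge0$. Every moment of $(X,y)$ is a polynomial in $\Theta$. By Hilbert's basis theorem, there is an even $d_0\ge2Q+2$ such that agreement with $\Theta_0$ in all moments of order at most $d_0$ implies agreement in all moments.

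Let $T$ be the vector of monomials in $(X,y)$ of degree at most $d_0$. Put $m(\Theta)=\mathbb E_\Theta T$ and $m_0=m(\Theta_0)$. The joint moments determine $\Sigma$ and the polynomials

$$
G_j(z)=\mathbb E\{f(\eta+\Lambda^Tz)+\epsilon_y\}^j=e^{-z^T\Sigma z/2}\,\mathbb E\big(y^je^{z^TX}\big).
$$

Apply Proposition 2 to $f(\eta+\Lambda^Tz)+\sigma Z_0$, with $Z_0$ an independent standard normal. It shows that $m(\Theta)=m_0$ implies $\iota(\Theta)=\iota(\Theta_0)$.

The set $\{\|m-m_0\|\le1\}$ is semialgebraic. It is compact, because second moments bound all parameters. On a compact semialgebraic set, continuous semialgebraic functions $u,v$ with $\{v=0\}\subset\{u=0\}$ satisfy $|u|\le C|v|^\gamma$ for some $\gamma>0$. This is the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7). On our set it gives

$$
\|\iota(\Theta)-\iota(\Theta_0)\|\le C\,\|m(\Theta)-m_0\|^\gamma.\tag{A6}
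$$

**Step 2: contraction of the moments.** We use the testing method of Ghosal et al. (2000), with a median-of-means test. The entries of $T$ are polynomials of bounded degree in a fixed number of standard normal variables. Equivalence of norms on this finite-dimensional space, together with evenness of $d_0$, gives

$$
\mathbb E_\Theta\|T\|^2\le C(\mathbb E_\Theta\|T\|)^2\le C\{1+\|m(\Theta)-m_0\|\}^2
$$

for all $\Theta$.

Split the sample into $\lceil\kappa\log n\rceil$ equal blocks, discarding any remainder. Reject $\Theta_0$ if at least half the block means of $T$ are farther than $K\delta_n/2$ from $m_0$. For large $K$ and $n$, Chebyshev's inequality shows that each block votes incorrectly with probability at most $1/4$. This holds under $\Theta_0$, and uniformly over $\|m(\Theta)-m_0\|\ge K\delta_n$. By Hoeffding's inequality, both error probabilities are at most $n^{-\kappa/8}$.

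The Kullback–Leibler divergence between observed laws is at most that between the laws of $(\eta,X,y)$. Near $\Theta_0$, the latter is at most $C\|\Theta-\Theta_0\|^2$. If $d$ is the parameter dimension, the ball of radius $n^{-1/2}$ around $\Theta_0$ has prior mass at least $n^{-d/2}/C$. On that ball, the sample log likelihood ratio has uniformly bounded absolute mean.

By Jensen's and Markov's inequalities, the integrated likelihood ratio therefore exceeds $n^{-d/2-1}$ with probability tending to one. Choosing $\kappa/8>d/2+1$ gives $\Pi_n\{\|m-m_0\|\ge K\delta_n\}\to0$ in probability. With (A6), this proves (i).

**Step 3: the exponent one.** By compactness, it suffices to prove (A6) with $\gamma=1$ near each $\Theta_*$ satisfying $m(\Theta_*)=m_0$. Under the assumptions of (ii), the values of $\nabla h_0$ span a space of dimension $k$. So $\Lambda_*$ has rank $k$, and

$$
\vartheta=(h,R,\sigma^2),\qquad R=(\Lambda\Lambda^T)^+,
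$$

is continuous near $\Theta_*$. We have

$$
G_1=e^{\Delta_R/2}h,\qquad G_2=e^{\Delta_R/2}(h^2)+\sigma^2,
$$

where the exponential series terminate on polynomials. These formulas define a polynomial map $G$ on the vector space of all triples $\vartheta$ with $\deg h\le Q$ and $R$ symmetric.

At any triple with $h=h_0$, the derivative of $G$ in direction $(\dot h,D,s)$ is the invertible operator $e^{\Delta_R/2}$ applied to the pair

$$
\dot h+\tfrac12\Delta_Dh_0,\qquad 2h_0\big(\dot h+\tfrac12\Delta_Dh_0\big)+\nabla h_0^TD\nabla h_0+s .
$$

By Lemma 1, its kernel is

$$
\mathcal K=\{(0,D,-c):\ \nabla h_0^TD\nabla h_0\equiv c\}.
$$

Thus $G$ is constant on $\vartheta_*+\mathcal K$. So is the pair $(h,\nabla h^TR\nabla h+\sigma^2)$, which equals $(h,g+\sigma^2)$ on the model.

Write $\vartheta=\vartheta_*+a+b$ with $a\in\mathcal K$ and $b\perp\mathcal K$. For small $a$ and $b$, Taylor expansion at $\vartheta_*+a$ gives

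$$
\|(h,g+\sigma^2)-(h_0,g_0+\sigma_0^2)\|\le C\|b\|\le C\|G(\vartheta)-G(\vartheta_*)\| .
$$

Since $d_0\ge2Q+2$, the entries of $\Sigma$ and the coefficients of $G_1,G_2$ are polynomials in $m$. This proves (ii).

**Step 4: the normal limit.** The Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1) gives the limit in (iii) under four conditions, which we check in turn.

*Uniformly consistent tests against $\|\theta-\theta_0\|\ge\delta$, for each $\delta>0$.* By Steps 1 and 3 and Lemma 2, every parameter in the closure with $m=m_0$ is a rotation of $\Theta_0$. By compactness, $\|m-m_0\|$ is bounded away from zero on these alternatives. The tests of Step 2 apply.

*Differentiability in quadratic mean.* The model for $(\eta,X,y)$ is a normal linear regression on polynomials in $\eta$, so it has this property. The property is preserved when $\eta$ is unobserved (Le Cam and Yang, 1988).

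*Nonsingular information.* We show that the derivative of $\iota$ at $\theta_0$ is injective. Suppose that $\dot\iota=0$, drop the subscript $0$, and put $x=\Lambda^Tz$. Then

$$
\dot f(x)+\nabla f(x)^T\dot\Lambda^Tz=0 .
$$

Adding to $z$ a vector $w\in\ker\Lambda^T$ shows that $\dot\Lambda^Tw=0$, because $f$ has no null direction. Hence $\dot\Lambda^T=J\Lambda^T$ for some matrix $J$, and $\dot f(x)=-\nabla f(x)^TJx$.

The derivative of $\nabla f(\Lambda^Tz)$ is then $-J^T\nabla f(x)$. Since $g+\sigma^2$ has derivative zero,

$$
\nabla f^T(J+J^T)\nabla f=\dot\sigma^2 ,
$$

where $\dot\sigma^2$ is the derivative of $\sigma^2$. As $f$ is not eikonal, $J$ is skew-symmetric and $\dot\sigma^2=0$. The triangular constraint makes $J$ triangular, so $J=0$. It follows that $\dot\Lambda$, $\dot f$ and $\dot\Psi$ vanish.

Together with Step 3, this gives $\|\theta-\theta_0\|\le C\|m-m_0\|$ near $\theta_0$. By Cauchy–Schwarz, the right side is at most a constant times the Hellinger distance. Hence $\mathcal I$ is nonsingular.

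*A prior density for $\theta$ that is positive and continuous at $\theta_0$.* Write $\Lambda=LU$, where $L$ is the loading matrix of $\theta$ and $U\in O(k)$. The map $(L,U)\mapsto LU$ is a diffeomorphism onto an open set of full measure. The density of $\theta$ is the integral over $U$ of the prior density times a smooth positive Jacobian. It is positive, and it is continuous if the loading densities are.

Otherwise, apply the parametric form of Sard's theorem. For almost every $L_0$ and every set $S$ of matrix entries, zero is a regular value of $U\mapsto(L_0U)_S$. Fix such an $L_0$ and a point $U_0$, and let $S$ index the zero entries of $L_0U_0$.

For $L$ near $L_0$, the entries $(LU)_S$ form part of a coordinate system near $U_0$. In these coordinates, the integrand is a fixed product of integrable loading densities times a jointly continuous function. A finite partition of unity on $O(k)$ and dominated convergence give continuity at $\theta_0$. ∎
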